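\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\tr}[1]{\text{Tr}\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A square-root law for the worst-case memory\\ of discrete-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum filter attached to a Kraus map on $\CC^n$ stores about $n^2$ real numbers. We ask how much an arbitrary estimator must keep between sampling times if it reads the detection record once, in open loop, and reproduces the conditional expectation of an observable of norm at most one during $T$ steps, with root mean square error $\eps\le 1/2$. Up to a logarithmic factor, the worst-case answer is $\min\{T,\sqrt{nT}/\eps,n^2\}$ bits. A randomized classical estimator achieves this for every Kraus map. For a suitable time-invariant Kraus map with eight detector outcomes no estimator does better, even with a quantum memory. For stable filters and $\eps\le1/6$, the same law holds on an infinite horizon, with the forgetting time in place of $T$. With perfect detection and a pure initial state, $O(n\log(T/\eps))$ bits always suffice.
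\end{abstract}

\section{Introduction}

A quantum filter computes the state of an open system conditioned on a detection record~\cite{belavkin,bouten}. It is the estimation stage of measurement-based feedback and has to run in real time (see~\cite{liang} for a review). In~\cite{rouchon}, Rouchon proved that the fidelity between the true state and the filter is a sub-martingale, for perfect as well as coarse-grained detection. Conditions under which the filter converges are given in~\cite{vanhandel,amini,bompais}.

Whether it converges or not, the filter is large. When detection is imperfect, its state is a full $n\times n$ density matrix. This has motivated projection filters~\cite{projection}, low-rank approximations of density matrices~\cite{lebris}, exact model reduction~\cite{grigoletto} and Hankel-type measures of effective memory~\cite{emerson}. For a fixed classical hidden Markov source, the number of bits required at a given accuracy is studied in~\cite{feng}. To our knowledge, it was not known how far below $n^2$ an arbitrary approximate estimator can go. Nor was it known whether a quantum memory helps. One could hope so: the record is produced by only $\log_2 n$ qubits, and quantum memories are known to help in generating stochastic processes~\cite{gu}.

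This paper answers both questions in the worst case. The task is to estimate the conditional expectation of an observable of norm at most one, in open loop, with root mean square error $\eps\le1/2$ at each of $T$ steps. The record is read once, and only the memory kept between sampling times is counted. Up to a logarithmic factor, the memory needed is
\begin{equation}\label{eq:Lambda}
\Lambda(n,T,\eps)=\min\left\{T,\ \frac{\sqrt{nT}}{\eps},\ n^2\right\}.
\end{equation}
Theorem~\ref{thm:upper} gives a classical estimator of this size for every Kraus map. Theorem~\ref{thm:lower}, the main result, gives a time-invariant Kraus map for which every estimator needs a constant fraction of $\Lambda$, even in qubits, once $n$ and $T$ exceed absolute constants. At fixed accuracy there are thus three regimes. Storing the record is optimal up to $T\approx n$. Storing the density matrix is optimal from $T\approx n^3$ on. In between, both can be beaten by a polynomial factor. With perfect detection and a pure initial state, or for a classical hidden Markov chain, about $n$ bits suffice (theorem~\ref{thm:round}).

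Several ingredients come from elsewhere. Rounding errors in the filter are controlled by the inequality of~\cite{rouchon}. Compressing a single positive quadratic form costs about $n/\eps^2$ classical bits~\cite{andoni}; this is the closest earlier result that we know, and it corresponds to cutting the record at one time. Composing independent random sketches, as in section~\ref{sec:upper}, is a standard technique for tensors~\cite{ahle,rakhshan}. The lower bound uses Nayak's argument for random access codes~\cite{nayak}. It also uses the contraction of information by a noisy channel~\cite{ahlswede}, in the manner of~\cite{shamir,hadar}. The main new construction is a Kraus map for which the losses made at many successive cuts add up, at the rate given by the upper bound.

Section~\ref{sec:kraus} sets up the problem. Section~\ref{sec:standard} treats the rounded filter, and with it perfect detection. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two bounds for coarse-grained detection. Section~\ref{sec:stable} transfers them to stable filters on an infinite horizon. Section~\ref{sec:conclusion} lists what remains open.

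\section{Kraus maps and estimators with finite memory}\label{sec:kraus}

Let $M_1,\ldots,M_m$ be $n\times n$ matrices with $\sum_\mu M_\mu^\dag M_\mu=I$, and let ${\mathcal P}_1,\ldots,{\mathcal P}_p$ be a partition of $\{1,\ldots,m\}$. Put
$$
\KK_\nu(\rho)=\sum_{\mu\in{\mathcal P}_\nu}M_\mu\rho M_\mu^\dag,\qquad
\MM_\nu(\rho)=\frac{\KK_\nu(\rho)}{\tr{\KK_\nu(\rho)}}.
$$
From a density matrix $\rho_0$, the conditional state evolves by
\begin{equation}\label{eq:markov}
\rho_k=\MM_{\nu_k}(\rho_{k-1}),
\end{equation}
where the outcome $\nu_k$ equals $\nu$ with conditional probability $\tr{\KK_\nu(\rho_{k-1})}$. For a word $w=\nu_1\cdots\nu_k$ we write $\KK_w=\KK_{\nu_k}\circ\cdots\circ\KK_{\nu_1}$. The filter started from $\hat\rho_0$ is $\hat\rho_k=\MM_{\nu_k}(\hat\rho_{k-1})$. As in~\cite{rouchon}, the \emph{standard case} is that of perfect detection, where each ${\mathcal P}_\nu$ is a singleton, and the general case is called \emph{coarse-grained}.

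An \emph{estimator with memory $q$} consists of
\begin{itemize}
\item a quantum system $Q$ of dimension at most $2^q$, in some initial state;
\item for each $k$ and $\nu$, a quantum channel, applied to $Q$ at time $k$ when $\nu_k=\nu$;
\item for each $k$, a measurement of $Q$ after step $k$, with real result $z_k$.
\end{itemize}
These data may depend in any way on the Kraus map, on $\rho_0$ and on the task. Only one read-out per run is required, so the measurement may destroy the memory. The estimator is \emph{classical} if $Q$ is a classical register with possibly random updates. Given a Hermitian matrix $A$ with $\|A\|\le1$, the estimator is \emph{$\eps$-accurate at time $k$} if
\begin{equation}\label{eq:accurate}
\E\big[(z_k-\tr{A\rho_k})^2\big]\le\eps^2 .
\end{equation}
Throughout, $0<\eps\le1/2$, $\log$ is in base two, and the constants in $O(\cdot)$ are absolute.

Let $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1^2$ be the fidelity. The inequality of~\cite{rouchon} reads
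\begin{equation}\label{eq:rouchon}
\sum_\nu\tr{\KK_\nu(\rho)}\,F(\MM_\nu(\sigma),\MM_\nu(\rho))\ge F(\sigma,\rho),
\end{equation}
where undefined terms may be omitted.\footnote{Let $p_\nu,p'_\nu$ be the probabilities of $\nu$ under $\rho,\sigma$, and $F_\nu$ the fidelity of the updated states. Monotonicity of fidelity under $\rho\mapsto\bigoplus_\nu\KK_\nu(\rho)$ gives $\sqrt{F(\sigma,\rho)}\le\sum\sqrt{p_\nu p'_\nu F_\nu}$, the sum being over $p_\nu p'_\nu>0$. The Cauchy--Schwarz inequality then gives~\eqref{eq:rouchon}.}
The function $D=\sqrt{1-F}$ is a distance~\cite{gilchrist}, and $\|\sigma-\rho\|_1\le2D(\sigma,\rho)$ (see~\cite{nielsen}, chapter~9).

If $G,G'$ are $n\times N$ matrices of Frobenius norm one, Uhlmann's theorem gives $D(GG^\dag,G'G'^\dag)\le\|G-G'\|_2$. For $0<\delta\le1$, the unit sphere of ${\mathbb R}^a$ has a $\delta$-net with at most $(3/\delta)^a$ points. Hence, for the distance $D$,
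\begin{equation}\label{eq:net}
\text{the states of rank at most $N$ have a $\delta$-net of size at most }(3/\delta)^{2nN}.
\end{equation}
Likewise the diagonal states have a $\delta$-net of size at most $(3/\delta)^n$. Nets are always subsets of the set that they cover, and $[\sigma]$ denotes a point of the net closest to $\sigma$.

\section{The standard case.}\label{sec:standard}

Let $\RR$ be a set of density matrices that contains $\rho_0$ and is mapped into itself by each $\MM_\nu$, where defined. Fix a $\delta$-net of $\RR$. The \emph{rounded filter} is
\begin{equation}\label{eq:rounded}
\tilde\rho_0=[\rho_0],\qquad \tilde\rho_k=[\MM_{\nu_k}(\tilde\rho_{k-1})],
\end{equation}
an undefined update being replaced by $\rho_0$.

\begin{thm}\label{thm:round}
The rounded filter satisfies $\E[1-F(\tilde\rho_k,\rho_k)]\le(k+1)^2\delta^2$. Consequently, a deterministic classical estimator can be $\eps$-accurate at all times $k\le T$ with memory
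\begin{itemize}
\item $O(n\log(T/\eps))$ in the standard case, if $\rho_0$ is pure;
\item $O(n\log(T/\eps))$ if $\rho_0$ is diagonal and each $\KK_\nu$ preserves diagonal matrices;
\item $O(n^2\log(T/\eps))$ in all cases.
\end{itemize}
\end{thm}

An unlikely outcome can magnify a rounding error enormously. Inequality~\eqref{eq:rouchon} shows that there is no magnification on average, without any stability assumption.

\begin{proof}
Put $d_k=(\E D^2(\tilde\rho_k,\rho_k))^{1/2}$, so that $d_0\le\delta$. By~\eqref{eq:rouchon}, $\E D^2(\MM_{\nu_k}(\tilde\rho_{k-1}),\rho_k)\le d_{k-1}^2$. The triangle inequalities for $D$ and for the $L^2$ norm give $d_k\le d_{k-1}+\delta$, which is the first claim. The estimate $z_k=\tr{A\tilde\rho_k}$ satisfies $|z_k-\tr{A\rho_k}|\le2D(\tilde\rho_k,\rho_k)$, so $\delta=\eps/(2T+2)$ is enough. Take for $\RR$ the pure states, the diagonal states or all states.
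\end{proof}

\section{The coarse-grained case: upper bound.}\label{sec:upper}

Coarse-graining makes the rank of $\rho_k$ grow, and the rounded filter then takes about $n^2$ bits. The next theorem improves on this for horizons below $\eps^2n^3$. The parameter $\gamma$ will be used only in section~\ref{sec:stable}.

\begin{thm}\label{thm:upper}
Fix a Kraus map with a partition into $p$ outcomes, a state $\hat\rho_0$, a horizon $T$ and $\gamma\ge1$. There is a classical estimator with memory
$$O\big(\Lambda(n,T,\eps)\log(p\gamma T/\eps)\big)$$
whose register determines a density matrix $\tilde\rho_k$ such that
\begin{equation}\label{eq:upper}
\E\big[(\tr{A\tilde\rho_k}-\tr{A\hat\rho_k})^2\big]\le\eps^2
\end{equation}
for each $k\le T$, each Hermitian $A$ with $\|A\|\le1$, and each true initial state $\rho_0\le\gamma\hat\rho_0$. With $\hat\rho_0=\rho_0$ and $\gamma=1$, it is $\eps$-accurate at all times $k\le T$.
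\end{thm}

The estimator keeps the latest outcomes in a buffer. Each time the buffer is full, it updates the state and replaces it by a random state of low rank. A long buffer costs memory but makes these compressions rare, and the square root comes from balancing the two costs.

\begin{proof}
Put $P(w)=\tr{\KK_w(\hat\rho_0)}$. The true probability of a word $w$ is at most $\gamma P(w)$. If $\Lambda=T$, store the record. If $\Lambda=n^2$, use~\eqref{eq:rounded} from $\hat\rho_0$ with $\delta=\eps/((2T+2)\sqrt\gamma)$; its mean square error under $P$ is at most $\eps^2/\gamma$. We may thus assume $\Lambda=\sqrt{nT}/\eps\le T$. Set
$$
\ell=\lceil\Lambda\rceil,\qquad J=\lfloor T/\ell\rfloor\ge1,\qquad N=\lceil32J/\eps^2\rceil,\qquad \delta=\frac{\eps^2}{32\gamma J},
$$
and take the net~\eqref{eq:net}.

Cut the record into blocks $w_1,w_2,\ldots$ of length $\ell$, and put $\sigma_0=\hat\rho_0$. When $w_i$ is complete, draw $N$ independent circular complex Gaussian vectors $g_1,\ldots,g_N$ with covariance $\KK_{w_i}(\sigma_{i-1})$, and set
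$$
\Gamma_i=\frac1N\sum_{a=1}^N g_ag_a^\dag,\qquad \sigma_i=\big[\Gamma_i/\tr{\Gamma_i}\big].
$$
If the record is $w=w_1\cdots w_jv$, with $v$ shorter than $\ell$, the register holds $v$ and, if $j\ge1$, $\sigma_j$. We define $\tilde\rho_k$ by normalizing $\KK_v(\sigma_j)$. Whenever a trace to be divided by vanishes, we use an arbitrary point of the net instead. The memory is at most $\ell\log p+2nN\log(3/\delta)$. This is as announced, since $nN\le33nJ/\eps^2\le33\Lambda$.

Fix $k$ and a word $w=w_1\cdots w_jv$ of length $k$. Let $\E_w$ be the expectation over the Gaussian vectors when the estimator is fed with $w$. Introduce the weights $\omega_i=\tr{\Gamma_1}\cdots\tr{\Gamma_i}$, with $\omega_0=1$; they are not stored. We have $\E_w\omega_i=\E_w[\omega_{i-1}\tr{\KK_{w_i}(\sigma_{i-1})}]$, hence by induction
\begin{equation}\label{eq:mass}
\sum_{w_1,\ldots,w_i}\E_w\omega_i=1 .
\end{equation}
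With $\KK^*$ the adjoint map, put for $0\le i\le j$
$$
E_i^\pm=\KK^*_{w_{i+1}\cdots w_jv}\left(\tfrac{I\pm A}2\right)\ge0,\qquad V_i^\pm=\omega_i\tr{E_i^\pm\sigma_i}.
$$
Then $V_i^\pm=\omega_{i-1}\tr{E_i^\pm\Gamma_i}+e_i^\pm$, where the rounding error is
$$e_i^\pm=\omega_i\tr{E_i^\pm\big(\sigma_i-\Gamma_i/\tr{\Gamma_i}\big)},$$
and is zero if $\Gamma_i=0$. The matrices $E_i^\pm$ sum to $I$ when the sign and the suffix $w_{i+1}\cdots w_jv$ vary, and the law of $(\omega_i,\Gamma_i,\sigma_i)$ does not depend on this suffix. So~\eqref{eq:mass} gives
\begin{equation}\label{eq:roundsum}
\sum_w\sum_\pm\E_w|e_i^\pm|\le2\delta .
\end{equation}

If $g$ is a circular Gaussian vector with covariance $\sigma$ and $E\ge0$, then $g^\dag Eg$ has mean $\tr{E\sigma}$ and variance $\tr{(\sqrt\sigma E\sqrt\sigma)^2}\le(\tr{E\sigma})^2$. Therefore
$$V_i^\pm=\xi_i^\pm V_{i-1}^\pm+e_i^\pm,$$
where, given the earlier draws, $\xi_i^\pm\ge0$ has mean $1$ and variance at most $1/N$ (take $\xi_i^\pm=1$ if $V_{i-1}^\pm=0$). Iterating, $V_j^\pm=\Xi^\pm V_0^\pm+e^\pm$, with $\Xi^\pm=\prod_i\xi_i^\pm$ and $e^\pm=\sum_ie_i^\pm\prod_{i'>i}\xi_{i'}^\pm$. Successive conditioning gives
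\begin{equation}\label{eq:var}
\E_w(\Xi^\pm-1)^2\le(1+1/N)^J-1\le2J/N,\qquad \E_w|e^\pm|\le\sum_i\E_w|e_i^\pm| .
\end{equation}

Suppose $P(w)=V_0^++V_0^->0$. The ratio $(V_i^+-V_i^-)/(V_i^++V_i^-)$ equals $\tr{A\hat\rho_k}$ for $i=0$. It equals $\tr{A\tilde\rho_k}$ for $i=j$, if it is defined. Hence
$$
|\tr{A\tilde\rho_k}-\tr{A\hat\rho_k}|\le2\min\Big\{1,\ \sum_\pm\frac{|V_j^\pm-V_0^\pm|}{P(w)}\Big\}.
$$
This also holds when $V_j^+=V_j^-=0$, since the minimum is then $1$. Using $\min\{1,\alpha+\beta\}^2\le2\alpha^2+2\beta$ for $\alpha,\beta\ge0$, and convexity,
$$
(\tr{A\tilde\rho_k}-\tr{A\hat\rho_k})^2\le8\sum_\pm\frac{V_0^\pm}{P(w)}(\Xi^\pm-1)^2+8\sum_\pm\frac{|e^\pm|}{P(w)} .
$$
Take $\E_w$ and average over the true law of $w$. By~\eqref{eq:roundsum} and~\eqref{eq:var}, the result is at most $16J/N+16\gamma J\delta\le\eps^2$.
\end{proof}

\section{The coarse-grained case: lower bound.}\label{sec:lower}

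\begin{thm}\label{thm:lower}
Let $n\ge40$, $T\ge2^{14}$ and $0<\eps\le1/2$. There exist a time-invariant Kraus map on $\CC^n$ with $p=8$ outcomes, a state $\rho_0$, an observable $A$ with $\|A\|=1$ and a time $k_0\le T$ with the following property. Every estimator, classical or quantum, that is $\eps$-accurate at some time $k\in[k_0,2k_0]$ has memory
$$q\ge2^{-32}\Lambda(n,T,\eps).$$
\end{thm}

The system carries a hidden sign $B$ and works in rounds. In each round the record announces about $dr$ random signs. The system stores them in the off-diagonal entries of a mixture of $r$ wave functions, in dimension $O(d)$. A measurement then picks one stored sign at random and reports its product with $B$, with a correlation of order $r^{-1/2}$. The exact filter learns $B$ in about $r$ rounds, that is, in a time $dr^2$. An estimator with much less than $dr$ qubits knows almost nothing about the sign that is picked, and learns much more slowly. We cannot afford a clock, which would multiply the dimension, so the phases of a round end at random times announced by the record.

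\paragraph{The Kraus map.}
Let $2\le r\le d$ be powers of two. Put
$$H=G\oplus W\oplus X_1\oplus X_2\oplus X_3 .$$
Here $G$ has orthonormal basis $g_1,\ldots,g_r$ and $W$ has orthonormal basis $v_0,\ldots,v_{2d}$. Each $X_a$ is a copy of a space with orthonormal basis $e_1,\ldots,e_d,f_1,\ldots,f_d$. The system lives on $H\otimes\CC^2$, of dimension at most $20d$. With $Z=\text{diag}(1,-1)$, take
$$
\rho_0=\frac1r\sum_{j=1}^r\ket{g_j}\bra{g_j}\otimes\frac I2,\qquad A=I\otimes Z .
$$
The following partial isometries of $H$ vanish on all basis vectors that are not mentioned.
\begin{itemize}
\item $U_\pm$ is the identity on $G$, on $v_0$ and on $X_1$. It sends $v_d$ to $\pm v_{d+1}$, and $v_i$ to $v_{i+1}$ for $1\le i<2d$, $i\ne d$.
\item $C$ sends $g_j$ to $g_{j-1}$ for $j\ge2$, and $v_{d+i}$ to $e_i\in X_1$ for $1\le i\le d$. Moreover
$$
Cg_1=\frac{v_0}{\sqrt2}+\frac{v_1+\cdots+v_d}{\sqrt{2d}},\qquad
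Cv_0=\sqrt{\frac rd}\sum_{i\equiv0\ (\mathrm{mod}\ r)}f_i\in X_1 .
$$
\item $R_a$ acts on $X_a$. It fixes each $e_i$ and sends $f_i$ to $f_{i+1}$, indices being modulo $d$.
\item $J_1:X_1\to X_2$ and $J_2:X_2\to X_3$ identify the copies.
\item $S$ acts on $X_3$. It sends $e_i$ to $e_{i-1}$ and $f_i$ to $f_{i-1}$ for $i\ge2$.
\end{itemize}
Here are the outcomes and their Kraus operators. Only the reads act on $\CC^2$.
$$
\begin{array}{lll}
\text{write} & \mathsf w_\pm: & \sqrt{(1-1/d)/2}\;U_\pm\\[1mm]
\text{commit} & \mathsf c: & \sqrt{(1-1/r)/d}\;C,\quad \sqrt{(1-1/r)/d}\;R_1\\[1mm]
\text{mix} & \mathsf m: & \sqrt{1/(dr)}\;J_1,\quad \sqrt{1-1/r}\;R_2\\[1mm]
\text{scan} & \mathsf s: & \sqrt{1/r}\;J_2,\quad S\\[1mm]
\text{read} & \mathsf r_\pm: & \sqrt{1/(2r)}\,\big(\ket{g_j}\bra{e_1}\otimes I\pm\ket{g_j}\bra{f_1}\otimes Z\big),\quad 1\le j\le r,\quad e_1,f_1\in X_3 .
\end{array}
$$
The sum of $M^\dag M$ over these operators is $(I-\Delta)\otimes I$, with $\Delta$ diagonal and $0\le\Delta\le I$. Indeed, the sum is the identity on each $X_a$, and it is diagonal and at most $1-1/(dr)$ on $G\oplus W$. We complete the map with an eighth outcome $\mathsf a$ (abort). Its operators are $\sqrt{\Delta_{bb}/r}\,\ket{g_j}\bra b$, where $1\le j\le r$ and $b$ runs over the basis of $H$.\footnote{To reach dimension exactly $n$, add unused dimensions and attach their orthogonal projector to $\mathsf a$ as one more Kraus operator. They are never populated.}

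All Kraus operators commute with $A$. We can thus generate the record by drawing a uniform sign $B$ and starting the qubit in the eigenstate $Z=B$. Then
$$m_k:=\tr{A\rho_k}=\E[B\mid\nu_1,\ldots,\nu_k].$$
A read or an abort puts $H$ back in its initial state and ends a \emph{round}. Given $B$, the rounds are independent and identically distributed. The \emph{skeleton} $\Sigma_k$ is the record up to time $k$ with all signs erased. If $\nu_t$ is a write or a read, $x_t$ denotes its sign.

\begin{lem}\label{lem:law}
The skeleton is independent of $B$. Certain reads, called useful, come with a number $\theta_t\in[r^{-1/2},2r^{-1/2}]$, $\theta_t\le1$, and with a write time $\pi(t)$ in the same round, where $t$ is the time of the read. Usefulness, $\theta_t$ and $\pi(t)$ are determined by $\Sigma_t$, and the following holds.
\begin{enumerate}
\item[(i)] Let $t\le k$. Given $B$, $\Sigma_k$ and the signs before $t$, the sign $x_t$ has mean $B\theta_tx_{\pi(t)}$ at a useful read, and mean zero at any other read or write.
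\item[(ii)] Let $t'\le h$. Consider the event that $\nu_{h+1}$ is the first $\mathsf m$ of a round and that this round ends with a useful read $t$ with $\pi(t)=t'$. Given $\Sigma_h$, its probability is at most $4/(d^2r^2)$.
\item[(iii)] The time of the $\ell$-th useful read has expectation at most $2^8dr\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
A round that ends with a read has the following form. First come $c+1$ runs of writes, of lengths $L_0,\ldots,L_c\ge0$, separated by $c\ge0$ commits. Then come $u+1$ outcomes $\mathsf m$ with $u\ge0$, then $i$ outcomes $\mathsf s$ with $1\le i\le d$, and finally $\mathsf r_y$. Put $L=\sum_aL_a$ and
$$
\Pi=\frac1r\Big(1-\frac1r\Big)^c\ \prod_{a=0}^c\frac1d\Big(1-\frac1d\Big)^{L_a}.
$$
The squares of the scalar prefactors, up to and including the first $\mathsf m$, multiply to $\Pi2^{-L}$. Note that $\Pi$ is a probability law on $(c,L_0,\ldots,L_c)$, under which $c$ is geometric and, given $c$, the $L_a$ are independent and geometric.

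Follow the initial vector $g_j$ without these prefactors. At each time it lies in a single summand of $H$, so at most one operator of each outcome $\mathsf w_\pm,\mathsf c,\mathsf m,\mathsf s$ acts on it. Commit number $j$ sends it into $W$. It is then shifted $L_j$ times, and commit number $j+1$ sends it into $X_1$. If $j\ge c$, it is annihilated by the first $\mathsf m$. If $j\le c-1$, it enters $X_3$ as
$$
\psi_j=\frac1{\sqrt{2d}}\sum_{i'=1}^da_{ji'}e_{i'}+\sqrt{\frac r{2d}}\sum_{i'\equiv c-j-1+u\ (\mathrm{mod}\ r)}f_{i'} .
$$
Here $a_{ji'}$ is the sign of write number $L_j-i'+1$ in run $j$ if $i'\le L_j<i'+d$, and $a_{ji'}=0$ otherwise. Put also $a_{ji'}=0$ for $j\ge c$, and $n_i=\sum_{j=1}^ra_{ji}^2\le r$. Distinct nonzero entries of $(a_{ji})$ are the signs of distinct writes.

The scan and the read contribute the factor $\frac1r\sum_j\frac12|\langle e_i+yBf_i,\psi_j\rangle|^2$. Let $j\in\{1,\ldots,r\}$ now be the index with $j\equiv c-1+u-i$ modulo $r$. Given $B$, the round has probability
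\begin{equation}\label{eq:round}
\Pi\,2^{-L}\cdot\frac1r\Big(1-\frac1r\Big)^u\cdot\frac{n_i+r\,{\bf 1}_{j\le c-1}+2yB\sqrt r\,a_{ji}}{4dr}.
\end{equation}
Call the read useful if $a_{ji}\ne0$. In that case let $\pi(t)$ be the time of the write whose sign is $a_{ji}$, and put $\theta_t=2\sqrt r/(n_i+r)$. The bounds on $\theta_t$ follow from $1\le n_i\le r$. For a useful read, \eqref{eq:round} is a function of the skeleton times $1+B\theta_tx_tx_{\pi(t)}$. For any other read it is a function of the skeleton.

The probability of an aborted or unfinished round is also a function of its skeleton. Indeed, each Kraus operator other than a read acts trivially on $\CC^2$ and has at most one nonzero entry per row, with a modulus that does not depend on the sign of the outcome. The diagonal of the state therefore evolves on its own, regardless of $B$ and of the signs. So, given $B$, the probability of a whole record is a function of $\Sigma_k$ times
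$$\prod_{t\le k\text{ useful}}(1+B\theta_tx_tx_{\pi(t)}).$$
Summing over the signs from the last to the first proves (i) and the independence of $\Sigma_k$ and $B$.

For (ii), condition on $B$ and on the record up to $h$. We may assume that the current round contains only writes and commits. Each vector followed above has kept a squared norm at least $1/2$, because its component along $v_0$, later sent to the $f_i$, is never lost. Let $\Pi$ and $L$ be the values that would result if $\nu_{h+1}=\mathsf m$. The part of the round already seen has probability at least $\frac12dr\,\Pi2^{-L}$. The write at $t'$ is the entry $a_{ji}$ for at most one pair $(j,i)$. Reading this entry fixes $i$ and the residue of $u$ modulo $r$. Over one residue class, the numbers $\frac1r(1-\frac1r)^u$ sum to at most $\frac1r(1-e^{-1})^{-1}\le2/r$. The last factor of~\eqref{eq:round}, summed over $y$, is at most $1/d$. The conditional probability is thus at most
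$$
\frac{\Pi2^{-L}\,(2/r)\,(1/d)}{\frac12dr\,\Pi2^{-L}}=\frac4{d^2r^2}.
$$

For (iii), each step of the writing phase ends this phase with probability at least $1/(dr)$. The system then stays in $X_2$ for $r$ steps on average, and in $X_3$ for at most $d$ steps. The mean length of a round is therefore at most $dr+r+d\le2dr$. Under $\Pi$, the event $c\ge r+1$ has probability $(1-1/r)^{r+1}\ge1/8$. For such a $c$, and for fixed $u$ and $i$, the event $i\le L_j<i+d$ has probability $(1-1/d)^i(1-(1-1/d)^d)\ge1/8$. On this event the read is useful, and the last factor of~\eqref{eq:round}, summed over $y$, is at least $1/(2d)$. Summing over $u$ and $i$, a round ends with a useful read with probability at least $2^{-7}$. Wald's identity gives (iii).
\end{proof}

We now need two facts on the quantum mutual information $I(\cdot\,;\cdot)$, measured in bits. The first underlies~\cite{nayak}. The second is a well-known property of the binary symmetric channel when $Q$ is classical~\cite{ahlswede}; see~\cite{hirche} for such inequalities in the quantum setting. We include short proofs.

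\begin{lem}\label{lem:info}
Let $Q$ be a quantum system of dimension at most $2^q$, correlated with classical variables.
\begin{enumerate}
\item[(i)] If $x_1,\ldots,x_K$ are independent, then $\sum_tI(x_t;Q)\le q$.
\item[(ii)] Let $x$ be a uniform sign and $y=x\zeta$, where $\zeta$ is a sign of mean $\theta$, independent of $(x,Q)$. Then $I(y;Q)\le\theta^2I(x;Q)$.
\end{enumerate}
\end{lem}

\begin{proof}
By data processing and independence, $I(x_t;Q)\le I(x_t;Q\mid x_1,\ldots,x_{t-1})$. These terms sum to $I(x_1,\ldots,x_K;Q)$, which is at most the entropy of $Q$. This proves (i).

For (ii), let $\omega\pm\Omega$ be the state of $Q$ given $x=\pm1$. Its state given $y=\pm1$ is $\omega\pm\theta\Omega$. With $\phi(a)=a\ln a$,
$$
I(y;Q)\ln2=\chi(\theta):=\tfrac12\tr{\phi(\omega+\theta\Omega)}+\tfrac12\tr{\phi(\omega-\theta\Omega)}-\tr{\phi(\omega)},
$$
and $I(x;Q)\ln2=\chi(1)$. For $s>0$ put $\omega_s=\omega+sI$ and $Y_s=\omega_s^{-1/2}\Omega\,\omega_s^{-1/2}$, so that $\|Y_s\|<1$. Insert $\phi(a)=\int_0^\infty\big(\frac a{1+s}-1+\frac s{a+s}\big)ds$. The affine terms cancel and we get
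$$
\chi(\theta)=\theta^2\int_0^\infty s\,\tr{\omega_s^{-1}Y_s^2(I-\theta^2Y_s^2)^{-1}}ds .
$$
Since $Y_s^2(I-\theta^2Y_s^2)^{-1}\le Y_s^2(I-Y_s^2)^{-1}$, we have $\chi(\theta)\le\theta^2\chi(1)$.
\end{proof}

The next lemma compares what the filter and the estimator know about $B$.

\begin{lem}\label{lem:compare}
For all integers $k,\ell\ge1$ and every estimator with memory $q$,
\begin{align}
\E[m_k^2]&\ge\Big(1-\frac{2^8dr\ell}k\Big)\frac\ell{\ell+r},\label{eq:filterknows}\\
\E\big[\E[B\mid z_k]^2\big]&\le\frac{32\,qk}{d^2r^3}.\label{eq:estknows}
\end{align}
\end{lem}

\begin{proof}
Put $\Theta=\sum\theta_t^2$ and $Y=\sum\theta_tx_tx_{\pi(t)}$, with sums over the useful reads $t\le k$. By lemma~\ref{lem:law}(i), given $B$ and $\Sigma_k$ the products $x_tx_{\pi(t)}$ are independent signs with means $B\theta_t$. Hence
$$\E[m_kY\mid\Sigma_k]=\E[BY\mid\Sigma_k]=\Theta,\qquad \E[Y^2\mid\Sigma_k]\le\Theta^2+\Theta .$$
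By Cauchy--Schwarz, $\E[m_k^2\mid\Sigma_k]\ge\Theta/(1+\Theta)$. By lemma~\ref{lem:law}(iii) and Markov's inequality, $\Theta\ge\ell/r$ with probability at least $1-2^8dr\ell/k$. This proves~\eqref{eq:filterknows}.

Let $Q_t$ be the memory after step $t$. Fix a value of $\Sigma_k$, and write $I_\Sigma$ for mutual information under the conditional law. We have $I_\Sigma(B;Q_0)=0$. If $t$ is not a useful read, then $\nu_t$ is conditionally independent of $(B,Q_{t-1})$, so $I_\Sigma(B;Q_t)\le I_\Sigma(B;Q_{t-1})$. If $t$ is a useful read, then $x_t$ is independent of $B$, because $x_{\pi(t)}$ is uniform given $B$. Data processing, the chain rule and lemma~\ref{lem:info}(ii), applied for each value of $B$, give
\begin{align*}
I_\Sigma(B;Q_t)-I_\Sigma(B;Q_{t-1})&\le I_\Sigma(B;x_t\mid Q_{t-1})\le I_\Sigma(x_t;B,Q_{t-1})\\
&=I_\Sigma(x_t;Q_{t-1}\mid B)\le\frac4r\,I_\Sigma(x_{\pi(t)};Q_{t-1}\mid B).
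\end{align*}
Let $h(t)+1$ be the time of the first $\mathsf m$ in the round of $t$. The outcomes from $h(t)+1$ to $t-1$ carry no sign, so $Q_{t-1}$ is the image of $Q_{h(t)}$ by a fixed channel. For a write time $t'\le h\le k$, put $\iota(t',h)=I_\Sigma(x_{t'};Q_h\mid B)$. We have obtained
\begin{equation}\label{eq:telescope}
I_\Sigma(B;Q_k)\le\frac4r\sum_{t\le k\text{ useful}}\iota(\pi(t),h(t)).
\end{equation}

By lemma~\ref{lem:law}(i), the conditional law of $B$ and of the signs up to time $h$ depends on $\Sigma_k$ only through $\Sigma_h$. So $\iota(t',h)$ is a function of $\Sigma_h$. The write signs are independent given $B$ and the skeleton, so $\sum_{t'}\iota(t',h)\le q$ by lemma~\ref{lem:info}(i). We average~\eqref{eq:telescope} over the skeleton and apply lemma~\ref{lem:law}(ii) to each pair $(t',h)$:
$$
I(B;Q_k\mid\Sigma_k)\le\frac4r\sum_{h<k}\E\Big[\sum_{t'}\iota(t',h)\Big]\frac4{d^2r^2}\le\frac{16\,qk}{d^2r^3}.
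$$
As $B$ is independent of $\Sigma_k$, we have $I(B;z_k)\le I(B;Q_k\mid\Sigma_k)$. Finally, Pinsker's inequality gives $\E[\E[B\mid z_k]^2]\le2\ln2\cdot I(B;z_k)$, and~\eqref{eq:estknows} follows.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
Let $d$, and then $r$, be the largest powers of two such that
$$
d\le\min\Big\{\frac n{20},\frac T{2^{13}}\Big\},\qquad
r\le\min\Big\{d,\ \frac T{2^{11}d},\ \frac1\eps\sqrt{\frac T{2^{13}d}}\Big\}.
$$
The assumptions give $d\ge r\ge2$. We claim that $dr\ge2^{-13}\Lambda$. This is clear if $d\ge2^{-14}T$. Otherwise $d\ge n/40$, and
$$
dr\ge\tfrac12\min\big\{d^2,\ 2^{-11}T,\ \sqrt{2^{-13}dT}/\eps\big\}\ge2^{-13}\Lambda .
$$
Put $\ell=\lceil4\eps^2r\rceil\le r$ and $k_0=2^{10}dr\ell$. Then $k_0\le2^{10}dr+2^{12}\eps^2dr^2\le T$.

Suppose that~\eqref{eq:accurate} holds at some $k\in[k_0,2k_0]$. Given the record, $z_k$ is independent of $B$. Hence
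$$
\E(z_k-m_k)^2=\E(z_k-B)^2-\E(m_k-B)^2\ge\E[m_k^2]-\E\big[\E[B\mid z_k]^2\big].
$$
By lemma~\ref{lem:compare},
$$
\frac\ell{4r}\ge\eps^2\ge\frac{3\ell}{8r}-2^{16}\,\frac\ell r\,\frac q{dr}.
$$
Thus $q\ge2^{-19}dr\ge2^{-32}\Lambda$.
\end{proof}

The same Kraus map shows that a small memory can lose almost all the information.

\begin{cor}\label{cor:guess}
There is an absolute constant $c>0$ with the following property. For $n\ge40$ and $0<\alpha<1/2$, there are a Kraus map on $\CC^n$ with eight outcomes, an initial state, a two-outcome measurement and a time $k=O(n^3/\alpha^2)$ such that:
\begin{itemize}
\item the exact filter predicts the result of this measurement at time $k$ with probability at least $1-\alpha$;
\item every estimator with memory $q\le c\alpha^4n^2$ predicts it with probability at most $\frac12+\alpha$.
\end{itemize}
\end{cor}

\begin{proof}
Let $r=d$ be the largest power of two not exceeding $n/20$, and measure $Z$; the result is $B$. Put $b=\lceil1/\alpha\rceil$, $\ell=bd$ and $k=2^8b^2d^3$. By~\eqref{eq:filterknows}, $\E|m_k|\ge\E[m_k^2]\ge1-2/b$. The sign of $m_k$ is right with probability $(1+\E|m_k|)/2\ge1-\alpha$. By~\eqref{eq:estknows}, a guess $z_k$ is right with probability at most $\frac12+\frac12(2^{13}b^2q/d^2)^{1/2}$.
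\end{proof}

\section{The stable case.}\label{sec:stable}

When the filter converges, the relevant time scale is the time that it takes to forget. We say that the filter \emph{forgets in time $\tau$} at accuracy $\eps$ if, with $\hat\rho_0=I/n$ and for every true initial state,
\begin{equation}\label{eq:forget}
\E[1-F(\hat\rho_\tau,\rho_\tau)]\le\eps^2/16 .
\end{equation}

\begin{thm}\label{thm:stable}
If the filter forgets in time $\tau\ge1$ at accuracy $\eps$, there is a classical estimator with memory $O(\Lambda(n,\tau,\eps)\log(np\tau/\eps))$ that is $\eps$-accurate at all times.

Conversely, let $n\ge40$, $\eps\le1/6$ and $\tau\ge2^{14}\ln(16/\eps^2)$. There are a Kraus map on $\CC^n$ with nine outcomes whose filter forgets in time $\tau$ at accuracy $\eps$, an initial state and an observable such that every estimator that is $\eps$-accurate at some time $k\ge2\tau$ has memory at least $c\,\Lambda(n,\tau,\eps)/\log(1/\eps)$. Here $c>0$ is absolute.
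\end{thm}

\begin{proof}
By~\eqref{eq:rouchon}, the bound~\eqref{eq:forget} persists at all later times. At each multiple of $\tau$, launch the estimator of theorem~\ref{thm:upper} with horizon $2\tau$, accuracy $\eps/2$ and $\gamma=n$. The first copy starts from $\rho_0$ and the others from $I/n$. Each copy is dropped when it reaches age $2\tau$, so two copies are kept at a time. We use the older one. For $k<2\tau$, theorem~\ref{thm:upper} applies directly. For $k\ge2\tau$, condition on the record up to the launch of this copy. The true state at the launch is at most $n\cdot I/n$. So, in root mean square, the copy is within $\eps/2$ of the value given by the exact filter restarted from $I/n$. By~\eqref{eq:forget}, that value is within $\eps/2$ of $\tr{A\rho_k}$. Since $\Lambda(n,2\tau,\eps/2)\le3\Lambda(n,\tau,\eps)$, the first claim follows.

For the converse, put $T=\lfloor\tau/\ln(16/\eps^2)\rfloor$ and take the model and the time $k_0\le T$ given by theorem~\ref{thm:lower} for $(n,T,3\eps)$. Multiply each $\KK_\nu$ by $1-1/k_0$, and add a ninth outcome with map $\rho\mapsto\tr{\rho}\rho_0/k_0$. After this reset, the filter and the true state coincide. The left-hand side of~\eqref{eq:forget} is thus at most $e^{-\tau/k_0}\le\eps^2/16$.

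Suppose that an estimator is $\eps$-accurate at a time $k\ge2\tau\ge2k_0$. The number of steps since the last reset lies in $[k_0,2k_0)$ with probability $\beta(1-\beta)\ge1/8$, where $\beta=(1-1/k_0)^{k_0}$. So for some $a$ in this interval, the mean square error given that the last reset occurred at time $k-a$ is at most $8\eps^2\le(3\eps)^2$. Under this conditioning, the last $a$ outcomes follow the original model and are independent of $Q_{k-a}$. Started from the mean state of $Q_{k-a}$, the estimator is therefore $3\eps$-accurate at time $a$ for the original model. Theorem~\ref{thm:lower} gives $q\ge2^{-32}\Lambda(n,T,3\eps)$, which implies the claim.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Corollary~\ref{cor:guess} can be read as a statement on control. Suppose that a controller reads the record and must then decide whether to flip the qubit of section~\ref{sec:lower}, in order to bring it to $Z=1$. With the filter it almost always succeeds. With much less than $n^2$ qubits of memory it does hardly better than chance, although the whole plant has only $\log n$ qubits.

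The proof of theorem~\ref{thm:round} allows Kraus operators that depend on time and on $\tilde\rho_k$, provided they all preserve $\RR$. The proof of theorem~\ref{thm:upper} allows a dependence on time, but it needs the record to be independent of the estimator's random draws. We do not know whether the bound $\sqrt{nT}/\eps$ survives when the randomized estimate is fed back to the system.

All our bounds concern the memory carried from one sampling time to the next. The lower bounds therefore hold whatever computing power is available, while the upper bounds make no claim on running time or temporary workspace. We have not optimized the constants, and a logarithmic gap remains. Finally, the Kraus map of section~\ref{sec:lower} is designed to be hard. It excludes a better reduction method valid for all Kraus maps, but it leaves open the memory needed for particular models, such as a cavity under inefficient homodyne detection.

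\end{document}
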